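\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\term}[1]{\textbf{#1}}

\begin{document}

\title{Counting the Axioms of a Measurable Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much of the coherence criterion of Moss and Pedersen is needed on a fixed electorate. An \emph{instance} of the criterion concerns one particular sequence of voting blocs. The least number of instances that characterize the measurable frames on $n$ voters is shown to be $2^{n^2-n\log_2 n+O(n)}$. Up to the error term, this is the number of measurable frames itself. The estimate is unchanged if arbitrary sound clauses about which blocs are majorities are admitted as axioms. The same construction shows that weighted simple games require $2^{n^2-n\log_2 n+O(n)}$ trade conditions, and that representability of linear comparative probability orders requires $3^{n^2}n^{-n}2^{O(n)}$ cancellation conditions. The lower bounds rest on a description of the bounded integer vectors lying exponentially close to a random subspace of large constant codimension.
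\end{abstract}

\maketitle

\section{Introduction}

Whenever some coalitions are declared to be \emph{majorities}, one may ask whether the declarations could have come from adding up weighted votes. Voting theory, threshold logic, and the foundations of probability answer such questions in the same way, by listing the configurations that must not occur. As first written, the list is infinite. On a fixed electorate a finite part of it does all the work, and the size of that part is a natural measure of how far the characterization can be simplified.

This paper determines that size for the \emph{coherence} criterion of \citet{MPa}. Coherence constrains every sequence of blocs in which no voter appears more than half of the time, and it holds exactly when the majorities are given by a measure. Moss and Pedersen conjectured that sequences of bounded length do not suffice, and this has since been proved \citep{Blanco,MPb}. Those results say that some long sequences are needed. We ask \emph{how many} sequences are needed.

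To see why one might hope for a small answer, consider a round-robin tournament on $n$ players. Its results come from a ranking exactly when it has no directed cycle, and there are at least $(n-1)!$ cycles to forbid. Yet it is enough to forbid the triangles, of which there are fewer than $n^3$. Any chord of a long cycle must point one way or the other, and either way it closes a shorter cycle. Majority judgments offer exponentially many such chords, since of every bloc and its complement at least one is a majority or a tie.

Our main result is that these chords are of almost no help. On $n$ voters, the least number of instances of coherence that imply all the others is
\[
2^{\,n^2-n\log_2 n+O(n)}.
\]
Here and below, $O(n)$ is a term of either sign. The upper bound comes from keeping one instance for each family of at most $n+1$ blocs. The lower bound says that no cleverer selection saves more than a factor $2^{O(n)}$, and that nothing more is gained by replacing coherence with other sound clauses. The same expression counts the measurable frames, so a list of the obstructions is about as long as a list of the models.

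The argument also applies to two older criteria: the trade conditions for weighted games \citep{Elgot,TZ92}, and the cancellation conditions of \citet{KPS} and \citet{Scott} for linear comparative probability orders. In each case we find the number of conditions needed to within a factor $2^{O(n)}$. All of these results count concrete conditions on a fixed finite set. They do not count axiom schemes, and they do not concern the running time of a test for measurability.

Section~\ref{sec:bases} fixes the definitions and states the bounds for frames. Section~\ref{sec:selectors} describes the construction behind the lower bound. Section~\ref{sec:games} treats games and comparative probabilities, and compares the results with earlier work. Standard tools and all proofs are collected in the Appendices.

\section{Frames, Instances \& Bases}\label{sec:bases}

We use the terminology of \citet{MPa}. A \term{frame} on the voters $[n]=\{1,\dots,n\}$ is a family $\M$ of subsets of $[n]$; subsets are also called \term{blocs}. The frame is \term{measurable} if the voters can be given positive integer weights so that $\M$ consists of the blocs with more than half of the total weight. We write $\HH$ for the family of blocs $A$ such that neither $A$ nor its complement $A^c$ lies in $\M$.

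\begin{defn}[Instances]
An \term{instance} (of coherence) is a nonempty sequence of blocs $A_1,\dots,A_\ell$ such that
\begin{itemize}
\item[(c2)] no voter lies in more than $\ell/2$ of the $A_i$.
\end{itemize}
A frame \term{satisfies} the instance if the condition
\begin{itemize}
\item[(c1)] every $A_i$ lies in $\M\cup\HH$
\end{itemize}
implies both of the following:
\begin{itemize}
\item[(c3)] every $A_i$ lies in $\HH$;
\item[(c4)] every voter lies in exactly $\ell/2$ of the $A_i$.
\end{itemize}
Otherwise the frame \term{violates} it.
\end{defn}

The representation theorem of \citet{MPa} states that a frame is measurable if and only if it satisfies every instance. We allow other axioms as well, so that our lower bound does not depend on the particular form of coherence.

\begin{defn}[Bases]
A \term{clause} is a disjunction of statements of the forms $A\in\M$ and $A\notin\M$, for specified blocs $A$. It is \term{sound} if it holds in every measurable frame on $[n]$. A \term{basis} for $n$ voters is a set of instances and sound clauses such that every frame on $[n]$ satisfying all of them is measurable.
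\end{defn}

\begin{exa}[One Voter]
The one-term instance $\varnothing$ fails (c4). A frame therefore satisfies it exactly when $\varnothing\notin\M$ and $[n]\in\M$. For $n=1$ this instance is a basis by itself.
\end{exa}

\begin{exa}[Redundant Instances]
The concatenation of two instances is an instance, and it holds in every frame that satisfies both parts. It can be dropped from any basis that contains the parts.
\end{exa}

\begin{prop}\label{prop:upper}
There is a basis for $n$ voters consisting of at most $2^{n^2-n\log_2n+O(n)}$ instances, and another consisting of at most $2^{n^2-n\log_2n+O(n)}$ clauses.
\end{prop}

Our main theorem matches this bound. The frames that force the lower bound come very close to being measurable.

\begin{thm}\label{thm:main}
There is a constant $K$ such that, for all sufficiently large $n$, every basis for $n$ voters has at least
\[
2^{\,n^2-n\log_2 n-Kn}
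\]
members. Indeed, this many instances and sound clauses are needed just to exclude the non-measurable frames with all of the following properties:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\M$ is closed under supersets and contains exactly one bloc from each complementary pair;
\item $\M$ satisfies every instance with fewer than $n-K$ distinct blocs;
\item replacing one suitable bloc of $\M$ by its complement gives a measurable frame.
\end{enumerate}
\end{thm}

In particular, a shortest conjunctive normal form for measurability, in the $2^n$ variables ``$A\in\M$'', has $2^{n^2-n\log_2n+O(n)}$ clauses. Symmetry is of little use. Renaming the voters turns one axiom into at most $n!$, so every basis contains at least $2^{n^2-2n\log_2n-O(n)}$ pairwise non-isomorphic axioms.

\section{Selectors and Their Obstructions}\label{sec:selectors}

We pass from blocs to vectors, which lets us handle majorities and comparisons together. Let $\Sigma$ be one of the alphabets $\{-1,1\}$ and $\{-1,0,1\}$, and put $s=|\Sigma|$. Inequalities between vectors are read coordinatewise.

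\begin{defn}[Selectors and Obstructions]
A \term{selector} is a set $F\subseteq\Sigma^n\setminus\{0\}$ containing exactly one of $v$ and $-v$ for each nonzero $v\in\Sigma^n$. An \term{obstruction} is a nonempty set $T\subseteq\Sigma^n\setminus\{0\}$ for which there are coefficients $c_t>0$ with $\sum_{t\in T}c_t\,t\le0$. It is \term{exact} if the sum can be made equal to $0$.
\end{defn}

\begin{exa}[Frames without Ties]\label{exa:frames}
Let $\Sigma=\{-1,1\}$, and write $x_A=\one_A-\one_{A^c}$. A selector $F$ determines the frame $\M=\{A:x_A\in F\}$, in which $\HH=\varnothing$. Condition (c2) says that $\sum_i x_{A_i}\le0$, so the vectors of an instance form an obstruction. Since (c3) cannot hold, $\M$ violates the instance exactly when $F$ contains that obstruction.
\end{exa}

All of our lower bounds come from the next result.

\begin{thm}\label{thm:selectors}
For either alphabet there is a constant $K$ such that, for all sufficiently large $n$, there is a random selector $F\subseteq\Sigma^n$ that always has the following properties:
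\begin{enumerate}[label=\textup{(\alph*)}]
\item $F$ contains an exact obstruction;
\item every obstruction contained in $F$ has at least $n-K$ members;
\item negating one suitable member of $F$ turns it into $\{v\in\Sigma^n:\omega\cdot v>0\}$ for a vector $\omega$ of positive weights.
\end{enumerate}
Moreover,
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item every obstruction $T$ satisfies $\Pr[T\subseteq F]\le s^{-n^2}n^n2^{Kn}$.
\end{enumerate}
\end{thm}

Here is the idea. \citet{MPb} take a balanced family of blocs, pass a generic hyperplane through it, and use the hyperplane to decide all other blocs. Every violation is then confined to the family. For our purpose there are too few such families: requiring about $n$ blocs to contain each voter exactly half of the time costs a factor of order $\sqrt n$ per voter.

We start instead from $n-O(1)$ vectors chosen freely at random. The pigeonhole principle supplies a bounded number of further vectors that complete them to an \emph{approximate} linear relation, with an exponentially small error. We then pass a hyperplane almost through all of these special vectors. If every other vector is much farther from the hyperplane, then every obstruction is a small perturbation of the approximate relation. It must therefore use almost all of the random vectors.

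This plan requires control of the vectors near a random subspace. Given a matrix $X$ with $d$ columns and row space $V$, call $u\in\Z^d$ \term{$B$-close} to $V$ if $u\ne0$, $\|u\|_\infty\le B$, and $\dist(u,V)\le2^{-d}$.

\begin{prop}\label{prop:close}
For every positive integer $B$ there is an integer $C(B)$ with the following property. Let $d/2\le r\le d-C(B)$, and let $X$ be an $r\times d$ matrix with independent entries uniform on $\Sigma$. With probability $1-e^{-\Omega(d)}$, every vector $u$ that is $B$-close to the row space has at least $d/6$ nonzero coordinates and satisfies
\[
2u=qX\qquad\text{for some }q\in\Z^r\text{ with }\|q\|_1\le2\|u\|_\infty.
\]
In that event there are at most $(2r+1)^{2B}$ such vectors.
\end{prop}

\section{Weighted Games \& Comparative Probabilities}\label{sec:games}

A \term{simple game} on $[n]$ is a family of \emph{winning} blocs that is closed under supersets; the other blocs are \emph{losing}. It is \term{weighted} if, for some nonnegative weights and some quota, the winning blocs are those whose weight reaches the quota. A \term{trade condition} is given by blocs $A_1,\dots,A_\ell,B_1,\dots,B_\ell$ with $\ell\ge1$ and $\sum_i\one_{A_i}=\sum_i\one_{B_i}$. It forbids all the $A_i$ to win while all the $B_i$ lose. A simple game is weighted if and only if it obeys every trade condition \citep{Elgot,TZ92}.

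A \term{linear comparative probability order} is a strict linear order $\succ$ on the subsets of $[n]$ such that $A\succ\varnothing$ for all nonempty $A$, and such that whether $A\succ B$ depends only on $\one_A-\one_B$. It is \term{representable} if it orders the subsets by total weight, for some positive weights. A \term{cancellation condition} is given by a nonempty sequence of pairs $(A_i,B_i)$ with $A_i\neq B_i$ and $\sum_i\one_{A_i}=\sum_i\one_{B_i}$. It forbids $A_i\succ B_i$ to hold for all $i$. Such an order is representable if and only if it obeys every cancellation condition \citep{KPS,Scott}.

\begin{thm}\label{thm:others}
\leavevmode
\begin{enumerate}[label=\textup{(\arabic*)}]
\item The least number of trade conditions that characterize the weighted games among the simple games on $[n]$ is $2^{n^2-n\log_2n+O(n)}$.
\item The least number of cancellation conditions that characterize the representable orders among the linear comparative probability orders on $[n]$ is $3^{n^2}n^{-n}2^{O(n)}$.
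\end{enumerate}
\end{thm}

\subsection{Comparison with other work}

The closest results concern the size of a single violation. \citet{TZ95} use magic squares to build non-weighted games with no short trade. \citet{Blanco} derives from them frames of every large even incoherence index, on electorates of quadratic size. \citet{MPb} give a direct construction, and the bounded gadget in our Lemma~\ref{lem:layers} is a variant of their family of dictator blocs. Bounds on the length of trades appear in \citet{GS} and \citet{KM}; see \citet{FFK} for a survey. \citet{Fishburn} studies how many distinct comparisons a cancellation condition must involve. We know of no earlier estimate of the \emph{number} of conditions needed in any of the three settings.

The number of models is well understood. \citet{Zuev} showed that there are $2^{(1+o(1))n^2}$ threshold functions of $n$ variables, and \citet{KKS} refined this to $2^{n^2-n\log_2n+O(n)}$. After self-dualization and changes of sign, the same estimate holds for measurable frames. These counts do not imply ours, as the example of rankings and triangles shows.

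Both counts rest on the theorem of \citet{Odlyzko} that the span of random sign vectors usually contains no further sign vectors, which \citet{KKS} extended to constant codimension. Proposition~\ref{prop:close} is a version of this fact for approximate membership and for bounded integer vectors. Its proof follows the method of \citet{RV08,RV09}, to whom the use of compressible vectors and of least common denominators is due.

\section{Conclusion}

On a fixed electorate, coherence admits essentially no compression beyond what Carath\'eodory's theorem provides. The same holds for trade conditions and for cancellation conditions. In each case the number of conditions needed has been determined to within a factor $2^{O(n)}$.

Our constants are very large, and we do not know the coefficient of $n$ in the exponent. It is also open how many instances are needed for the \emph{maximal standard} frames of \citet{MPa}. Only blocs of size $n/2$ can occur in their violations, so the upper bound drops to $2^{n^2-\frac32n\log_2n+O(n)}$. We have not proved a matching lower bound for that class.

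\begin{thebibliography}{99}

\bibitem[Blanco(2026)]{Blanco}
Blanco. Preprint, 2026. Cited here as described in \citet{MPb}.

\bibitem[Elgot(1961)]{Elgot}
C.~C. Elgot. Truth functions realizable by single threshold organs. In \emph{Switching Circuit Theory and Logical Design}, 225--245, 1961.

\bibitem[Fishburn(1996)]{Fishburn}
P.~C. Fishburn. Finite linear qualitative probability. \emph{J. Math. Psych.}, 40:64--77, 1996.

\bibitem[Freixas et~al.(2016)]{FFK}
J.~Freixas, M.~Freixas, and S.~Kurz. Characterization of threshold functions: state of the art, some new contributions and open problems. arXiv:1603.00329, 2016.

\bibitem[Gvozdeva and Slinko(2011)]{GS}
T.~Gvozdeva and A.~Slinko. Weighted and roughly weighted simple games. \emph{Math. Social Sci.}, 61:20--30, 2011.

\bibitem[Kahn et~al.(1995)]{KKS}
J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.}, 8:223--240, 1995.

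\bibitem[Kawana and Matsui(2021)]{KM}
A.~Kawana and T.~Matsui. Trading transforms of non-weighted simple games and integer weights of weighted simple games. arXiv:2101.07621, 2021.

\bibitem[Kraft et~al.(1959)]{KPS}
C.~H. Kraft, J.~W. Pratt, and A.~Seidenberg. Intuitive probability on finite sets. \emph{Ann. Math. Statist.}, 30:408--419, 1959.

\bibitem[Moss and Pedersen(2026a)]{MPa}
L.~S. Moss and A.~P. Pedersen. The measurable majority. arXiv:2606.23853, 2026.

\bibitem[Moss and Pedersen(2026b)]{MPb}
L.~S. Moss and A.~P. Pedersen. Measurable majorities are not finitely axiomatizable. arXiv:2606.25954, 2026.

\bibitem[Odlyzko(1988)]{Odlyzko}
A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A}, 47:124--133, 1988.

\bibitem[Rudelson and Vershynin(2008)]{RV08}
M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 218:600--633, 2008.

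\bibitem[Rudelson and Vershynin(2009)]{RV09}
M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 62:1707--1739, 2009.

\bibitem[Scott(1964)]{Scott}
D.~Scott. Measurement structures and linear inequalities. \emph{J. Math. Psych.}, 1:233--247, 1964.

\bibitem[Taylor and Zwicker(1992)]{TZ92}
A.~Taylor and W.~Zwicker. A characterization of weighted voting. \emph{Proc. Amer. Math. Soc.}, 115:1089--1094, 1992.

\bibitem[Taylor and Zwicker(1995)]{TZ95}
A.~Taylor and W.~Zwicker. Simple games and magic squares. \emph{J. Combin. Theory Ser. A}, 71:67--88, 1995.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zuev(1989)]{Zuev}
Yu.~A. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. \emph{Soviet Math. Dokl.}, 39:512--513, 1989.

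\end{thebibliography}

\appendix

\section{Technical Preliminaries}

Unmarked norms and distances are Euclidean. Asymptotic inequalities are asserted for all sufficiently large values of the dimension.

\subsection{Convexity}
By Carath\'eodory's theorem, a point in the cone generated by a finite subset of $\R^n$ is generated by at most $n$ of its members. For convex hulls, $n+1$ members suffice. For rational data the coefficients may be taken rational. An obstruction is a set whose convex hull contains a nonpositive point with all coefficients positive, so \emph{every obstruction contains an obstruction with at most $n+1$ members}.

By Helly's theorem, a finite family of convex subsets of $\R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection.

Finally, the bound $\sum_{j\le a}\binom Nj\le(eN/a)^a$ gives the following estimate:
\begin{equation}\label{eq:binom}
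\sum_{j\le n+2}\binom{2s^n}{j}\le s^{n^2}n^{-n}2^{O(n)}.
\end{equation}

\subsection{Random matrices}
Let $X$ be an $r\times d$ matrix, $r\le d$, with independent entries uniform on $\Sigma$. Its columns $\xi_1,\dots,\xi_d$ are independent copies of a uniform $\xi\in\Sigma^r$, and $(bX)_j=b\cdot\xi_j$. There is an absolute constant $L\ge1$ such that
\begin{equation}\label{eq:norm}
\|bX\|\le L\sqrt d\,\|b\|\qquad\text{for all }b\in\R^r,
\end{equation}
with probability $1-e^{-\Omega(d)}$ \citep[Theorem~4.4.5]{Vershynin}.

A uniform letter $\sigma\in\Sigma$ has $|\E e^{2\pi ix\sigma}|\le\frac13+\frac23|\cos2\pi x|$. Since $|\cos\pi y|\le1-4\dist(y,\Z)^2$, multiplying over the coordinates gives
\begin{equation}\label{eq:char}
\bigl|\E e^{2\pi i\,b\cdot\xi}\bigr|\le\exp\bigl(-2\dist(2b,\Z^r)^2\bigr).
\end{equation}

\section{Proofs}

\subsection{The upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
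Call the set of distinct blocs in an instance its \emph{support}. For each support with at most $n+1$ members, keep one instance having that support. If possible, keep one for which (c4) fails. By \eqref{eq:binom}, the number kept is as claimed.

A non-measurable frame violates some instance $A_1,\dots,A_\ell$. Put $v=\sum_ix_{A_i}\le0$. If (c3) fails, say $A_1\in\M$, write $v-x_{A_1}$ as a nonnegative rational combination of at most $n$ of the $x_{A_i}$. If (c3) holds, then $v\ne0$, and we write $v$ itself in this way. Clearing denominators produces an instance with at most $n+1$ distinct blocs, all in $\M\cup\HH$. This instance contains a member of $\M$ or fails (c4). The frame therefore violates the kept instance with the same support.

For clauses, note that each statement $A\in\M$ or $A\notin\M$ defines a convex set of positive real weight vectors, by a strict or weak rational inequality. Given a non-measurable frame, the sets defined by its true statements have no common point, since a real solution would yield an integer one. By Helly's theorem, at most $n+1$ of these statements are already incompatible. So the sound clauses with at most $n+1$ disjuncts form a basis, and \eqref{eq:binom} applies again.
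\end{proof}

The upper bounds in Theorem~\ref{thm:others} are similar. A violated trade condition places $0$ in the convex hull of the vectors $(\one_{A_i},1)$ and $-(\one_{B_i},1)$ in $\R^{n+1}$. At most $n+2$ of these vectors suffice, and they give another violated trade condition. Whether a trade condition is violated depends only on its set of vectors, so we keep one condition for each such set. For cancellation conditions we do the same with at most $n+1$ of the vectors $\one_{A_i}-\one_{B_i}\in\{-1,0,1\}^n$.

\subsection{From selectors to the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:selectors}]
Let $\M$ be the frame of the random selector $F$, as in Example~\ref{exa:frames}. By (a), it is not measurable. If $A\in\M$, $A\subseteq B$, and $B\notin\M$, then $\{x_A,-x_B\}$ is an obstruction in $F$, contrary to (b). This proves (1). Property (2) follows from (b), and (3) follows from (c) by approximating $\omega$ with rational weights.

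By Example~\ref{exa:frames} and (d), a given instance is violated with probability at most $p=2^{-n^2}n^n2^{Kn}$. Now consider a sound clause. Let $T$ consist of $x_A$ for each disjunct $A\notin\M$, and of $-x_A$ for each disjunct $A\in\M$. Our frame falsifies the clause exactly when $T\subseteq F$.

Suppose $T$ contained no obstruction. Then its convex hull would miss the nonpositive orthant. Separation would give $\omega\ge0$ with $\omega\cdot t>0$ for all $t\in T$, and we could perturb $\omega$ to be positive and rational. The resulting measurable frame would falsify the clause, contradicting soundness. So $T$ contains an obstruction, and the clause fails with probability at most $p$. Excluding every value of $\M$ thus takes at least $1/p$ axioms.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:others}]
The same frames are simple games. They are not weighted: by (a), some nonempty sequence of winning blocs $A_i$ has $\sum_ix_{A_i}=0$, and these blocs form a trade with their losing complements. If such a game violates a given trade condition, then $F$ contains the obstruction formed by the vectors $x_{A_i}$ and $-x_{B_i}$. So (d) gives part (1).

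For part (2), take $\Sigma=\{-1,0,1\}$, and put $A\succ B$ when $\one_A-\one_B\in F$. Of two distinct sets, exactly one is above the other. A cycle of length three, or a relation $\varnothing\succ A$, would give an obstruction with at most three members. By (b), then, $\succ$ is a linear comparative probability order. By (a), it is not representable. It violates a cancellation condition only if $F$ contains the obstruction formed by the vectors $\one_{A_i}-\one_{B_i}$, and (d) applies once more.
\end{proof}

\subsection{Integer vectors near a random subspace}

We prove Proposition~\ref{prop:close}. Throughout this subsection, $d/2\le r\le d$. For $\gamma,\delta\in(0,\frac12)$, call a nonzero $b\in\R^r$ \term{compressible} if $b/\|b\|$ is within distance $\gamma$ of a vector with at most $\delta d$ nonzero coordinates.

\begin{lem}\label{lem:incomp}
For all $\gamma,\delta,B$ there is $C$ such that, if $r\le d-C$, the following holds with probability $1-e^{-\Omega(d)}$. Whenever $u\in\Z^d$ is nonzero, $\|u\|_\infty\le B$, and $\|bX-u\|\le2^{1-d}$, the vector $b$ is compressible.
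\end{lem}

\begin{proof}
Let $\kappa\in(0,\frac12)$ be a constant to be chosen, and put $R=e^{\kappa^2d}$. The constants $c_1,c_2,c_3\geq1$ below depend only on $\gamma,\delta,B$.

\emph{Classes.} For an incompressible unit vector $a$, let $\theta(a)$ be the smaller of $R$ and
\[
\inf\bigl\{\theta>0:\dist(\theta a,\Z^r)<\min(\gamma\theta,\kappa\sqrt d)\bigr\}.
\]
Suppose $\|\theta a-p\|<\gamma\theta$ with $p\in\Z^r$. Then $a$ is within $\gamma$ of $p/\theta$, and $p$ has at most $\|p\|^2<4\theta^2$ nonzero coordinates. So $4\theta^2>\delta d$. It follows that $\theta(a)\ge D_0:=\sqrt{\delta d}/2$.

Divide the incompressible unit vectors into $O(d)$ classes, each with parameters $D$ and $\nu$. For every $D=2^iD_0<R$ there is the class $D\le\theta(a)<\min(2D,R)$, with $\nu=\kappa$. The last class is $\theta(a)=R$, with $D=R$ and $\nu=1$.

Fix a class. Each of its vectors $\theta(a)a$ is within $\nu\sqrt d$ of an integer point of norm at most $2D+\sqrt d$. Since $D\ge D_0$ and $r\ge d/2$, comparing volumes shows that there are at most $(c_1D/\sqrt d)^r$ such points. Hence there is a set $\mathcal N$ of at most this many of the vectors $\theta(a)a$ such that each of the others is within $2\nu\sqrt d$ of $\mathcal N$.

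\emph{One vector.} Let $v\in\mathcal N$ and $h=3L\nu\sqrt d$. For $|t|<\frac12$, the definition of $\theta(a)$ gives $\dist(2tv,\Z^r)\ge\min(2\gamma D|t|,\kappa\sqrt d)$. By \eqref{eq:char} and the Gaussian tail bound, every real $x$ satisfies
\begin{align*}
\E e^{-\pi(v\cdot\xi-x)^2/h^2}
&=\int_{\R}he^{-\pi h^2t^2}\,\E e^{2\pi it(v\cdot\xi-x)}\,dt\\
&\le\sqrt{\frac\pi8}\,\frac{h}{\gamma D}+e^{-2\kappa^2d}+e^{-\pi h^2/4}
\ \le\ \frac{h}{\gamma D}.
\end{align*}
The last step holds because the two exponentials sum to at most $2/R^2\le1/D$, while $h\to\infty$. By independence of the columns and Markov's inequality,
\begin{equation}\label{eq:smallball}
\Pr\bigl[\|vX-x\|\le h\sqrt d\,\bigr]\le\Bigl(\frac{e^\pi h}{\gamma D}\Bigr)^d\qquad\text{for every }x\in\R^d.
\end{equation}

\emph{The union bound.} Suppose that \eqref{eq:norm} holds, that $b$ and $u$ are as in the statement, and that $a=b/\|b\|$ lies in our class. Since $\|u\|\ge1$, we have $\|b\|\ge1/(2L\sqrt d)$. Thus $\lambda=\theta(a)/\|b\|$ is at most $2L\sqrt d\,R$, and $\lambda2^{1-d}\le1$. Choose $v\in\mathcal N$ within $2\nu\sqrt d$ of $\lambda b$. Then
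\[
\|vX-\lfloor\lambda\rfloor u\|\le2L\nu d+1+B\sqrt d\le h\sqrt d.
\]
There are at most $(2L\sqrt d\,R+1)(2B+1)^d$ pairs $(\lfloor\lambda\rfloor,u)$. Summing \eqref{eq:smallball} over these pairs and over $\mathcal N$ bounds the probability of this event by
\[
R\,(c_2\nu)^d\,(\sqrt d/D)^{d-r}.
\]
When $\nu=\kappa$, we use $\sqrt d/D\le2/\sqrt\delta$ and $R\le2^d$ to bound this by $(c_3\kappa)^d$. Choose $\kappa=1/(4c_3)$. For the last class the bound is at most $R\,c_2^d(\sqrt d/R)^C$. This is at most $2^{-d}$ once $C$ is chosen with $\kappa^2(C-1)>\ln(2c_2)$. Summing over the classes completes the proof.
\end{proof}

\begin{lem}\label{lem:comp}
For all $B,\tau>0$ there are $\gamma,\delta$ such that, with probability $1-e^{-\Omega(d)}$, every compressible $b$ with $\|b\|\le B$ satisfies
\[
\Bigl|\frac1d\sum_{j=1}^d\cos(2\pi\,b\cdot\xi_j)-\E\cos(2\pi\,b\cdot\xi)\Bigr|\le\tau.
\]
\end{lem}

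\begin{proof}
Under \eqref{eq:norm}, the left side is a $4\pi L$-Lipschitz function of $b$. Choose $\gamma$ with $8\pi L\gamma B\le\tau/2$. Each $b$ in question is within $\gamma B$ of a vector of norm at most $B$ with at most $\delta d$ nonzero coordinates. These sparse vectors have a $\gamma B$-net of size at most $\binom{r}{\lfloor\delta d\rfloor}(3/\gamma)^{\delta d}$, which is at most $e^{\tau^2d/16}$ for small $\delta$. By Hoeffding's inequality, the left side exceeds $\tau/2$ at a given point of the net with probability at most $2e^{-\tau^2d/8}$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:close}]
Put $\tau=1/(20L^2)$ and $B'=2B+(4B+1)^2$. Take $\gamma,\delta$ from Lemma~\ref{lem:comp} with parameters $2B,\tau$. Take $C(B)$ from Lemma~\ref{lem:incomp} with parameters $\gamma,\delta,B'$. With probability $1-e^{-\Omega(d)}$, the conclusions of both lemmas hold, \eqref{eq:norm} holds, and on any $(4B+1)^2$ rows every pattern of letters appears in some column. Assume all of this.

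Call $(b,u)$ a \emph{solution} if $u\in\Z^d$ is nonzero, $\|u\|_\infty\le B'$, and $\|bX-u\|\le2^{1-d}$. In a solution, $b$ is compressible and $\|b\|\ge1/(2L\sqrt d)$. Apply Lemma~\ref{lem:comp} to $b/(4\|b\|)$. Twice this vector has distance $\frac12$ from $\Z^r$, so \eqref{eq:char} gives
\[
\frac1d\sum_{j=1}^d\cos\frac{\pi u_j}{2\|b\|}\le e^{-1/2}+\tau+o(1)\le\frac23.
\]
This has two consequences. First, at least $d/6$ of the $u_j$ are nonzero, so $\|u\|\ge\sqrt{d/6}$ and \eqref{eq:norm} bounds $\|b\|$ from below. Second, the angles cannot all be smaller than $\pi/4$ in absolute value. Thus every solution satisfies
\begin{equation}\label{eq:bnorm}
\frac1{3L}<\|b\|\le2\|u\|_\infty.
\end{equation}

Now let $u$ be $B$-close, and choose $b$ with $\|bX-u\|\le2^{-d}$. Then $(b,u)$ is a solution and $\|b\|\le2B$. Each $\cos(2\pi\,b\cdot\xi_j)$ is $1-o(1)$. Lemma~\ref{lem:comp} and \eqref{eq:char} yield $\exp(-2\dist(2b,\Z^r)^2)\ge1-2\tau$. So there is $q\in\Z^r$ with
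\[
\|2b-q\|\le\sqrt{2\tau}<\frac1{3L},\qquad \|q\|_1\le\|q\|^2\le(4B+1)^2.
\]
If the integer vector $u'=2u-qX$ were nonzero, then $(2b-q,u')$ would be a solution contradicting \eqref{eq:bnorm}. Hence $2u=qX$. Some column of $X$ has the signs of $q$ on the support of $q$, and so $\|q\|_1\le2\|u\|_\infty$.
\end{proof}

\subsection{The special vectors}\label{sub:special}

We fix constants in the following order.
\begin{itemize}
\item Let $C=C(2)$, from Proposition~\ref{prop:close}.
\item Choose $k\ge2$ so large that a sum of $k$ independent uniform letters takes each value with probability at most $18^{-C}$.
\item Let $C'=C(2k)$.
\end{itemize}
Put $\varepsilon_j=1$ for $1\le j\le k$ and $\varepsilon_j=-1$ for $k<j\le2k$. Let $\Lambda_0=\{0,1\}$ if $s=2$, and $\Lambda_0=\Sigma$ if $s=3$.

\begin{lem}\label{lem:layers}
There are an integer $m$ and vectors $\eta_1,\dots,\eta_{2k}$ in $\Lambda=\Lambda_0^m$ such that:
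\begin{enumerate}[label=\textup{(\arabic*)}]
\item their linear relations are exactly the multiples of $\sum_j\varepsilon_j\eta_j=0$;
\item every member of $\Lambda$ in their span is $0$ or $\pm\eta_j$ for some $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Index the $m$ coordinates by the vectors $S\in\Lambda_0^{2k}$ with $\varepsilon\cdot S=0$, and put $\eta_j(S)=S_j$. The coordinates of $\sum_jc_j\eta_j$ are the numbers $c\cdot S$. They include $c_i+c_j$ for all $i\le k<j$, and (1) follows.

For (2), suppose that every $c\cdot S$ lies in $\Lambda_0$. We are free to add a multiple of $\varepsilon$ to $c$. If $s=2$, one of the two halves of $c$ is constant, since otherwise the sums $c_i+c_j$ would take three values. Make that half zero. The other half then has entries in $\{0,1\}$, and $S=(1,\dots,1)$ shows that at most one entry is $1$.

If $s=3$, put $c'_j=\varepsilon_jc_j$. Then $c'\cdot S'\in\Sigma$ for every $S'\in\Sigma^{2k}$ with coordinate sum zero, and we may add any constant to $c'$. All differences $c'_i-c'_j$ lie in $\Sigma$, so we may assume $c'\in\{0,1\}^{2k}$. Two ones and two zeros would give $c'\cdot S'=2$ for some $S'$. So $c'$ has at most one $1$ or at most one $0$, as required.
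\end{proof}

From now on, implied constants may depend on $C,k,C',m$. Put $d=n-m$ and $r=d-C$. Let $Z=\Sigma^d$ if $s=3$. If $s=2$, let $Z$ consist of the vectors in $\Sigma^d$ with first coordinate $1$. In either case $Z$ spans $\R^d$.

Suppose $X\in\Sigma^{r\times d}$ has independent rows $x_1,\dots,x_r$, spanning $V$. Choose $f_1,\dots,f_C\in Z$ whose images in $\R^d/V$ have a determinant of largest absolute value. Define the linear map $\rho:\R^d\to\R^C$ by the requirement that $v-\sum_l\rho(v)_lf_l\in V$. By Cramer's rule and the triangle inequality,
\begin{equation}\label{eq:rho}
\|\rho(z)\|_\infty\le1\quad(z\in Z),\qquad\qquad\dist(v,V)\le C\sqrt d\,\|\rho(v)\|_\infty\quad(v\in\R^d).
\end{equation}

Call $X$ \term{good} if its rows are independent and there are $y_1,\dots,y_{2k}\in Z$ for which the following hold, where $u=\sum_j\varepsilon_jy_j$.
\begin{enumerate}[label=(P\arabic*)]
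\item The row $x_1$ differs in at least two coordinates from each of $0$, $-x_1$, $\pm x_i$ for $i\ge2$, and $\pm y_j$.
\item Every member of
\[
\mathcal D=\bigl(Z\setminus\{0,\pm x_1,\dots,\pm x_r\}\bigr)\ \cup\ \{z-y_j:j\le 2k,\ z\in Z,\ z\ne y_j\}
\]
has distance more than $2^{-d}$ from $V$.
\item $\|\rho(u)\|_1\le16^{-d}$.
\item The vector $u$ has distance more than $2^{-d}$ from the span of any $r-C'$ rows of $X$.
\end{enumerate}

\begin{lem}\label{lem:good}
For large $d$, at least half of the matrices in $\Sigma^{r\times d}$ are good.
\end{lem}

\begin{proof}
Choose $X$ uniformly. If a row lies in the span of the others, then it is zero or $2$-close to that span. By Proposition~\ref{prop:close}, outside an event of probability $e^{-\Omega(d)}$, the other rows leave only $d^{O(1)}$ such values. So the rows are independent with probability $1-o(1)$.

Given such an $X$, tile $\R^C$ by half-open cubes of side $16^{-d}/C$. Divide $Z^k$ into \emph{cells} according to the cube that contains $\rho(y_1+\dots+y_k)$. By \eqref{eq:rho}, there are at most $17^{Cd}$ cells. Choose $(y_1,\dots,y_k)$ uniformly from $Z^k$, and then choose $(y_{k+1},\dots,y_{2k})$ uniformly from the same cell. Property (P3) always holds. Given $X$, each of the two tuples is uniform on $Z^k$. In particular, (P1) holds with probability $1-o(1)$.

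For (P2), assume the conclusion of Proposition~\ref{prop:close} with $B=2$. A nonzero $z\in Z$ within $2^{-d}$ of $V$ then has $2z=qX$ with $\|q\|_1\le2$. For each of the $O(d^2)$ nonzero choices of $q$ other than twice a signed unit vector, the coordinates of $qX$ fall outside $2\Sigma$ independently with probability at least $4/9$. So with probability $1-o(1)$, the only such $z$ are of the form $\pm x_i$.

Next, a nonzero $z-y_j$ within $2^{-d}$ of $V$ is one of the $d^{O(1)}$ vectors $v$ that are $2$-close to $V$. Each of these has at least $d/6$ nonzero coordinates. Given $X$, the event $y_j+v\in\Sigma^d$ therefore has probability at most $(2/3)^{d/6-1}$. This proves that (P2) holds with probability $1-o(1)$.

For (P4), apply Proposition~\ref{prop:close} with $B=2k$ to each of the $d^{O(1)}$ sets of $r-C'$ rows. With probability $1-o(1)$, failure of (P4) forces $u$ into a set of $d^{O(1)}$ vectors determined by $X$. Fix one of them, $v$.

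By the choice of $k$, the sum of a uniform member of $Z^k$ takes each value with probability at most $18^{-C(d-1)}$. So if the first tuple is fixed in a cell of probability $p$, the conditional probability that $u=v$ is at most $18^{-C(d-1)}/p$. Summing over the cells gives
\[
\Pr[u=v\mid X]\le17^{Cd}\,18^{-C(d-1)}.
\]
This is exponentially small, so (P4) also holds with probability $1-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:selectors}}

For each good $X$, fix vectors $y_j$ satisfying (P1)--(P4). We construct a selector $F_X$ with properties (a)--(c). The random selector will be $F_X$ for a uniformly chosen good $X$. Put
\[
\alpha=7^{-d},\qquad\beta=16^{-d}.
\]

\emph{Coordinates.} Write vectors of $\R^n$ as pairs $(z,z')\in\R^d\times\R^m$. If $s=3$, let $\Psi$ be the identity. If $s=2$, let
\[
\Psi(z,z')=\bigl(z,\ \tfrac12(z(1)\one-z')\bigr),
\]
where $z(1)$ is the first coordinate of $z$ and $\one$ is the all-ones vector. In both cases $\Psi$ is an invertible linear map of bounded norm that leaves the first $d$ coordinates unchanged. It maps $\Sigma^n$ onto
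\[
\mathcal V=(Z\times\Lambda)\cup-(Z\times\Lambda).
\]
Put $p_j=\varepsilon_j(y_j,\eta_j)$, so that $\sum_jp_j=(u,0)$. Call the vectors $\pm(x_i,0)$ and $\pm p_j$ \emph{special}, and call the other nonzero members of $\mathcal V$ \emph{ordinary}. By Lemma~\ref{lem:layers}(1), the vectors $(x_1,0),\dots,(x_r,0),p_1,\dots,p_{2k-1}$ are linearly independent, and $p_{2k}$ is not parallel to any of them.

\emph{Heights.} Choose signs $\sigma_l\in\{-1,1\}$ with $\sigma_l\rho(u)_l\le0$. Let $t_1,\dots,t_C$ be independent and uniform on $[0,1]$, and set
\[
w(v)=\sum_{l=1}^C\sigma_lt_l\,\rho(v)_l.
\]
Then $w$ vanishes on $V$, and $-\beta\le w(u)\le0$ by (P3). For $v\in\mathcal D$, (P2) and \eqref{eq:rho} give
\[
\Pr\bigl[|w(v)|\le2\alpha\bigr]\le\frac{4\alpha}{\|\rho(v)\|_\infty}\le4C\sqrt d\,(2/7)^d.
\]
Since $|\mathcal D|\le(2k+1)3^d$, we may fix the $t_l$ so that $|w(v)|>2\alpha$ for all $v\in\mathcal D$.

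Choose a linear functional $w'$ on $\R^m$ with $w'(\eta_j)=-w(y_j)$ for $j<2k$. Add to it a large multiple of a functional that vanishes on the span of the $\eta_j$ but at no other member of $\Lambda$. In this way we arrange that $|w(z)+w'(\eta)|\ge1$ whenever $z\in Z$ and $\eta\in\Lambda$ lies outside that span.

Define the \emph{height} of $(z,\eta)$ to be $\omega(z,\eta)=w(z)+w'(\eta)$. The vectors $(x_i,0)$ and $p_1,\dots,p_{2k-1}$ have height $0$, and so
\[
\omega(p_{2k})=w(u)\in[-\beta,0].
\]
We claim that every ordinary vector has height at least $\alpha$ in absolute value. By Lemma~\ref{lem:layers}(2), up to sign it has one of three forms:
\begin{itemize}
\item $(z,\eta)$ with $\eta$ outside the span, whose height is at least $1$ in absolute value;
\item $(z,0)$ with $z\in\mathcal D$, whose height is $w(z)$;
\item $(z,\eta_j)$ with $z-y_j\in\mathcal D$, whose height is within $\beta$ of $w(z-y_j)$.
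\end{itemize}
The claim follows in each case.

Each coefficient of the functional $\omega\circ\Psi$ has absolute value at least $\alpha/2$. To see this, change the corresponding coordinate of $\Psi^{-1}(x_1,0)$ to another letter. By (P1), the image of the result is ordinary. The height has thus changed by at least $\alpha$, while the coordinate has changed by at most $2$.

Let $\Phi$ be $\Psi$ preceded by the change of coordinate signs that makes all of these coefficients positive. Then $\Phi$ maps $\Sigma^n$ onto $\mathcal V$, and every coefficient of $\omega\circ\Phi$ is at least $\alpha/2$.

\emph{The selector.} Write $u=\sum_ib_ix_i+\sum_l\rho(u)_lf_l$. Choose $\hat x_i\in\{\pm(x_i,0)\}$ with $|b_i|\hat x_i=-b_i(x_i,0)$. Let $F'$ consist of all the $p_j$, all the $\hat x_i$, and all ordinary vectors of positive height. Then $F_X=\Phi^{-1}(F')$ is a selector.

\emph{Property \textup{(a)}.} We have
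\begin{equation}\label{eq:relation}
\sum_{j}p_j+\sum_i|b_i|\,\hat x_i+\sum_l|\rho(u)_l|\,\sigma_l(f_l,0)=0.
\end{equation}
Each $\sigma_l(f_l,0)$ is ordinary, because $f_l\notin V$. Its height $t_l$ is therefore positive, and it belongs to $F'$. The terms of \eqref{eq:relation} with nonzero coefficients give an exact obstruction in $F_X$.

\emph{Property \textup{(c)}.} The vectors $\hat x_i$ and $p_1,\dots,p_{2k-1}$ are independent and have height zero. A small perturbation of $\omega$ makes all of them positive. It preserves the signs of the ordinary vectors and the positivity of the coefficients of $\omega\circ\Phi$. By \eqref{eq:relation}, the perturbed functional is negative on $p_{2k}$. It therefore defines the selector obtained from $F_X$ by negating $\Phi^{-1}(p_{2k})$.

\emph{Property \textup{(b)}.} Let $T\subseteq F_X$ be an obstruction, and let $I=\{i:\hat x_i\in\Phi(T)\}$. We prove that
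\begin{equation}\label{eq:forced}
|I|>r-C'.
\end{equation}
Since $r-C'=n-O(1)$, this implies (b).

Write $\sum_{t\in T}c_tt+g=0$ with $c_t>0$ and $g\ge0$. Applying $\Phi$ gives
\begin{equation}\label{eq:violation}
\sum_{j}a_jp_j+\sum_{i\in I}a'_i\hat x_i+v=0,
\end{equation}
where $a_j\ge0$, $a'_i>0$, and $v$ is the sum of $\Phi(g)$ and the terms with ordinary vectors. Let $Q$ be $\|g\|_1$ plus the sum of the coefficients of the ordinary vectors. Then $\omega(v)\ge\alpha Q/2$ and $\|v\|=O(\sqrt d\,Q)$. Taking heights in \eqref{eq:violation} yields
\[
Q\le2a_{2k}\,\beta/\alpha.
\]

If $a_{2k}=0$, then $Q=0$, and \eqref{eq:violation} is a nontrivial relation among independent vectors. This is impossible, so we may scale to $a_{2k}=1$. The last $m$ coordinates of \eqref{eq:violation} now show that
\[
\sum_{j<2k}(a_j-1)\varepsilon_j\eta_j=\sum_{j\le2k}a_j\varepsilon_j\eta_j
\]
has norm $O(\sqrt d\,\beta/\alpha)$. The vectors $\eta_1,\dots,\eta_{2k-1}$ are independent and do not depend on $d$. Hence $a_j=1+O(\sqrt d\,\beta/\alpha)$ for every $j$.

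The first $d$ coordinates of \eqref{eq:violation} then give
\[
\dist\bigl(u,\operatorname{span}\{x_i:i\in I\}\bigr)=O(d\beta/\alpha)=O\bigl(d\,(7/16)^d\bigr)<2^{-d}.
\]
By (P4), this proves \eqref{eq:forced}.

\emph{Property \textup{(d)}.} Passing to a smaller obstruction, we may assume that $|T|\le n+1$. By \eqref{eq:forced}, a good $X$ with $T\subseteq F_X$ is determined by the following data:
\begin{itemize}
\item the sign change that defines $\Phi$, for which there are $2^n$ choices;
\item a set of $r-C'$ indices in $I$, for which there are at most $2^r$ choices;
\item for each of these indices, a member of $T$ and a sign, for at most $(2n+2)^r$ choices in all;
\item the remaining $C'$ rows, for which there are $s^{C'd}$ choices.
\end{itemize}
There are thus at most $n^n2^{O(n)}$ such matrices. By Lemma~\ref{lem:good}, the number of good matrices is at least $\frac12s^{rd}=s^{n^2}2^{-O(n)}$. Dividing gives (d), and the theorem is proved.\qed

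\end{document}
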